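# The Worst-Case Error of Exponentialization in Small Cell Networks under Location-Dependent Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cellular network in which every base station has a cache, every user is covered by at most $d\ge2$ cells, and Poisson request rates may depend on the user's location. Leonardi and Neglia evaluate networks of overlapping caches by combining the characteristic time approximation (CTA) with a second step, exponentialization, which replaces the dynamics of each content with a Markov chain. We study how wrong this second step can be. For FIFO caches under CTA, the supremum of its error on the overall hit ratio is exactly $1-1/d$, in either direction. The gap also appears in real caches. For every cache size $C\ge2$ and every $\varepsilon>0$, there is a network where RANDOM has hit ratio at least $1-\varepsilon$ and FIFO at most $(1+1/C)/d+\varepsilon$, and one where their roles are exchanged. For qLRU with any fixed $q$ and the blind or lazy update rule, the worst-case error under CTA tends to $1$ as $d$ grows. The examples are large networks of circular cells with very unequal sizes and loads.

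## I. Introduction

In a dense cellular network a user can often download a content from several base stations (BSs). The requests that reach one cache then depend on what its neighbours store, and the caches cannot be studied one at a time. Exact analysis is rarely feasible, so policies are compared through approximate models.

Leonardi and Neglia [1] built such a model in two steps. The characteristic time approximation (CTA) replaces each cache with a system of timers, which decouples the contents. Their approximation A1, later called *exponentialization* [2], then replaces the process that describes the copies of a content with a Markov chain. They showed that A1 introduces no error for isolated caches, for RANDOM caches, and for FIFO caches when the chain is reversible. In their other experiments the model remained very close to the simulations, and FIFO and RANDOM performed almost identically.

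These findings suggest that the exactness result might extend to a small error bound for all networks. In this paper we find the best possible bound for FIFO when popularities may vary with location. It is $1-1/d$, where $d$ is the largest number of cells that cover a user.

### A. Related work

Content placement in overlapping cells was formulated in [3]. CTA is due to Fagin [4] and Che et al. [5], and was extended to FIFO, RANDOM and qLRU in [6]. The closest result to ours is the insensitivity result [1, Prop. III.1] recalled above. The later paper [2] adopts CTA and A1 with location-dependent request rates, which is our setting, and derives an optimality theorem from them. To justify A1 it refers to the three exact cases and to the experiments of [1]. We know of no earlier worst-case error bound for A1.

Gelenbe [7] proved that FIFO and RANDOM have the same hit ratio in an isolated cache with independent requests. The equivalence extends to list-based caches [8], and has been applied to cache hierarchies by treating miss streams as independent requests [9]. The miss stream of a timer-based cache does depend on the timer distribution [10], so some sensitivity is expected in a network. Our question is how large it can be.

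Three known ideas are related to our construction. The stability of a queueing network can depend on whether its interarrival and service times are deterministic or exponential [11]. A small bias can be magnified by composing a gadget with itself [12]. Many sparse streams add up to an almost Poisson stream, as in the Palm–Khinchin theorem.

### B. Paper Contribution

First, we show in Sec. III that the reversibility hypothesis of [1] is very restrictive. Under a connectivity condition, it holds only in completely symmetric networks.

Second, we prove in Sec. IV that, for FIFO under CTA, A1 changes the hit ratio by at most $1-1/d$. We construct networks that approach this bound in both directions. The same networks separate real FIFO caches from real RANDOM caches.

Finally, we show in Sec. V that, for qLRU-Blind and qLRU-Lazy under CTA, the worst-case error is $1-O(1/d)$ for every fixed $q$.

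All our examples use location-dependent popularities, whereas [1] assumes a common popularity profile. They are also very large, and they do not conflict with the measurements reported there.

## II. Network Operation

A network has finitely many BSs, users and contents. Each BS can store $C$ contents, and more than $C$ distinct contents are requested in its cell. User $u$ is covered by a nonempty set $I_u$ of BSs and requests content $f$ according to a Poisson process with rate $\lambda_{u,f}\ge0$. These processes are independent. The *degree* of the network is $\max_u|I_u|$, and its *traffic* is $\Lambda=\sum_{u,f}\lambda_{u,f}$.

A request is a hit if some BS in $I_u$ stores the content. Upon a miss, the user selects a BS in $I_u$ uniformly at random, as in [1, Sec. II]. We consider the following policies.

- Under **FIFO** and **RANDOM**, the selected BS inserts the content. It evicts, respectively, its oldest content or a uniformly chosen one. Hits have no effect. For these policies we set $q=1$.
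- Under **qLRU**, with probability $q\in(0,1]$ the selected BS inserts the content at the front of its list and evicts the last one. With the *blind* rule, a hit is served by a uniformly chosen holder in $I_u$, which *refreshes* its copy by moving it to the front. With the *lazy* rule, the copy is refreshed only if it is the only one in $I_u$.

We denote by $p_{b,f}$ the stationary probability that BS $b$ stores $f$. The hit and miss probabilities of user $u$ for $f$ are $h_{u,f}$ and $m_{u,f}=1-h_{u,f}$. The *hit rate* is $\sum_{u,f}\lambda_{u,f}h_{u,f}$, and the *hit ratio* $H$ is the hit rate divided by $\Lambda$.

## III. Model

### A. Three descriptions of a network

The **exact description** is the finite Markov chain of the full caches. An *equilibrium* is a stationary distribution of this chain.

The **timer description** uses CTA alone. A copy inserted at $b$ is evicted when its timer expires. The timer equals $T_b$ under FIFO and qLRU, and is exponential with mean $T_b$ under RANDOM. Under qLRU it restarts at each refresh. An equilibrium is a vector of positive times $T_b$ such that
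$$\sum_f p_{b,f}=C\qquad\text{for every }b.\tag{1}$$

The **model** uses CTA and A1. The set $X_f(t)$ of the BSs that store $f$ is a Markov chain, with insertions as in Sec. II. Under FIFO and RANDOM, the copy at $b$ is evicted at rate $1/T_b$. Under qLRU it is evicted at rate $R/(e^{RT_b}-1)$, where $R$ is its refresh rate in the current state; this is read as $1/T_b$ if $R=0$. Equilibria are again defined by (1).

The *error of A1* is the difference between the hit ratios of the model and of the timer description. We do not assume that (1) has a unique solution. Note that the model of FIFO coincides with the timer description of RANDOM.

### B. When the FIFO chain is reversible

The *trefoil* of [1] is a network that is invariant under all permutations of the cells. Accordingly, we say that the demand for $f$ is a trefoil if $\sum_{u:I_u=I}\lambda_{u,f}$ depends only on $|I|$.

**Proposition III.1.** *Join two BSs when some user that requests $f$ is covered by exactly these two, and assume that the resulting graph is connected. Then the chain $X_f(t)$ in the model of FIFO is reversible if and only if the demand for $f$ is a trefoil.*

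The proof is in Appendix A. Within this class of networks, [1, Prop. III.1] therefore covers nothing beyond the trefoil.

## IV. The Error for FIFO Caches

### A. The error is at most $1-1/d$

**Proposition IV.1.** *Consider a network of degree at most $d$, where $d\ge2$.*

1. *At any equilibria, the hit ratios of the timer description and of the model of FIFO differ by at most $1-1/d$.*
2. *At any equilibria, the hit ratios of any two among the exact and timer descriptions of FIFO and RANDOM differ by at most $1-1/(d+1)$.*

The proof is in Appendix B. The first part uses only Little's law and (1), so it holds for any two timer distributions, provided that hits do not restart the timers.

### B. The bound $1-1/d$ cannot be improved

**Proposition IV.2.** *Let $d\ge2$, $C\ge2$ and $\varepsilon>0$. There is a network of degree $d$, with circular cells and location-dependent popularities, whose exact hit ratios satisfy*
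$$H_{\rm RANDOM}\ge1-\varepsilon,\qquad H_{\rm FIFO}\le\frac{1+1/C}{d}+\varepsilon.\tag{2}$$
*If $C$ exceeds an absolute constant, the network can be chosen so that (2) also holds at every equilibrium of the two timer descriptions. Both statements remain true with FIFO and RANDOM exchanged.*

In these networks the stationary distributions are unique and (1) has a solution. Letting $C$ grow, we conclude that **the supremum of the error of A1 for FIFO, over networks of degree $d$, is exactly $1-1/d$, for both overestimation and underestimation.** Measured against real FIFO caches, the worst-case error of the model lies between $1-1/d$ and $1-1/(d+1)$.

The proof is in Appendices C and D. It relies on the fact that misses cause further misses. A miss leads to an insertion, the insertion evicts a content, and the next request for that content may be sent to a neighbouring cache.

We first exhibit two overlapping cells in which the number of misses passed on per incoming miss differs slightly between FIFO and RANDOM. The sign of the difference depends on the direction in which the cells depart from symmetry. We then repeat this pair along a tree. The ratio between the two miss flows grows geometrically, until one flow is comparable to the total traffic and the other is negligible.

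Finally, we feed this flow to a long sequence of layers. In each layer, a user has one cache that could hold all its contents, and shares $d-1$ caches with the next layer. A negligible flow leaves these caches almost undisturbed. A large flow sustains itself from layer to layer and reduces the hit ratio to about $1/d$.

## V. The Blind and Lazy Update Rules

The same construction applies to qLRU. Define
$$E_q(d)=\Big[1+\frac qd\Big(e^{d/(q(d-1))}-1\Big)\Big]^{-1}.$$

**Proposition V.1.** *Fix $q\in(0,1]$ and either qLRU-Blind or qLRU-Lazy. Let $C$ be sufficiently large, depending on $q$. For all $d\ge2$ and $\varepsilon>0$ there is a network of degree $d$, with circular cells and location-dependent popularities, in which every equilibrium of the timer description has $H\ge1-\varepsilon$, and every equilibrium of the model has $H\le1-E_q(d)+\varepsilon$. Both descriptions have equilibria.*

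The proof is in Appendix E. The initial discrepancy now has a different cause. Suppose that a copy is refreshed less often during the short periods in which a neighbour stores the same content. A1 assigns to these periods the eviction rate that would apply if they lasted forever, and so overestimates evictions.

For fixed $q$ we have $E_q(d)=1-O(1/d)$. For LRU ($q=1$), the worst-case error exceeds $0.23$, $0.46$ and $0.83$ at $d=2$, $3$ and $10$. For small $q$ the bound is significant only at very large $d$. Our networks depend on $q$, so the proposition does not contradict the results of [1], [2] on the limit $q\to0$ in a fixed network.

## VI. Conclusions

When popularities depend on location, exponentialization has no useful worst-case guarantee. For FIFO under CTA its worst-case error is $1-1/d$. This is zero for isolated cells, and already one half when users are covered by two cells. Gelenbe's equivalence between FIFO and RANDOM fails by at least the same amount.

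We have not determined the exact constant for real caches or for qLRU. It also remains open how large the error can be under a common popularity profile, or with few cells.

## Appendix A. Proof of Proposition III.1

Let $w(I)=\sum_{u:I_u=I}\lambda_{u,f}/|I|$. In state $x$, the insertion rate $A_b(x)$ at $b\notin x$ is the sum of $w(I)$ over the sets $I$ that contain $b$ and are disjoint from $x$. Let $A_{bc}(x)$ be the part of this sum with $c\in I$.

In a trefoil, $A_b(x)$ is a function $A(|x|)$. The weights $\prod_{j<|x|}A(j)\prod_{b\in x}T_b$ then satisfy detailed balance.

Conversely, suppose that the chain is reversible. For a recurrent state $x$ and distinct $b,c\notin x$, detailed balance around the square spanned by $b$ and $c$ gives
$$A_b(x)\big(A_c(x)-A_{bc}(x)\big)=A_c(x)\big(A_b(x)-A_{bc}(x)\big).$$
This extends to every $x$, because a minimal subset of $x$ that covers the same requesters of $f$ is recurrent and has the same rates.

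If $b$ and $c$ are joined, then $A_{bc}(x)>0$, so $A_b(x)=A_c(x)$. Hence
$$\sum_{I\subseteq Y}\big[w(I\cup\{b\})-w(I\cup\{c\})\big]=0$$
for every set $Y$ that avoids $b$ and $c$. By induction on $|Y|$, every term vanishes. Thus $w$ is invariant under exchanging $b$ and $c$. The transpositions along the edges of a connected graph generate all permutations. ∎

## Appendix B. Proof of Proposition IV.1

We use primes for the second equilibrium. By symmetry it suffices to bound $H'-H$. Let $\langle\cdot\rangle$ be the average over pairs $(u,f)$ with weights $\lambda_{u,f}/\Lambda$. The insertion rate of $f$ at $b$ is
$$i_{b,f}=\sum_{u:\,b\in I_u}\lambda_{u,f}m_{u,f}/|I_u|.$$
Every description satisfies (1) and
$$\max_{b\in I_u}p_{b,f}\le h_{u,f}\le\sum_{b\in I_u}p_{b,f}.\tag{3}$$

*Part 1.* Little's law gives $p_{b,f}=T_b\,i_{b,f}$. This is positive whenever $f$ is requested in cell $b$, because with positive probability no cache stores $f$. For $\lambda_{u,f}>0$, put
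$$\tau_{u,f}=\frac1{|I_u|}\sum_{b\in I_u}\frac{p'_{b,f}}{p_{b,f}}.$$
By (1),
$$\Lambda\langle m\tau\rangle=\sum_{b,f}\frac{p'_{b,f}}{T_b}=\sum_b\frac C{T_b}=\sum_{b,f}i_{b,f}=\Lambda\langle m\rangle.$$
Exchanging the two equilibria and using the convexity of $1/x$, we also get $\langle m'/\tau\rangle\le\langle m'\rangle$. Moreover, (3) gives $h'\le d\tau h$.

We claim that, for each pair $(u,f)$,
$$\frac1d-h\le\frac{m(\tau-1)}{d-1}+\frac{m'}\tau.\tag{4}$$
If $\tau\ge d$, the first term on the right is at least $1-h$. Otherwise $\theta=(d-\tau)/(d(d-1))$ lies in $[0,1]$, so $m'\ge\theta(1-d\tau h)$. When we substitute this bound, the terms in $h$ cancel. The right side of (4) then exceeds the left side by at least
$$\frac{\tau-1}{d-1}+\frac\theta\tau-\frac1d=\frac{(\tau-1)^2}{(d-1)\tau}\ge0.$$
Averaging (4) gives $1/d-H\le1-H'$.

*Part 2.* The insertion intensity at $b$ never exceeds $\Lambda_b=\sum_f\sum_{u:b\in I_u}\lambda_{u,f}/|I_u|$, and $\sum_b\Lambda_b=\Lambda$. In all four descriptions,
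$$C\,i_{b,f}\le\Lambda_b\,p_{b,f}.\tag{5}$$
With timers, this follows from $T_b\ge C/\Lambda_b$. In an exact RANDOM cache, a stored content is evicted with intensity at most $\Lambda_b/C$. In an exact FIFO cache, $f$ leaves each of the $C$ positions at rate $i_{b,f}$, which is at most $\Lambda_b$ times the probability that it occupies that position.

If $\lambda_{u,f}m_{u,f}>0$, then (5) gives $p_{b,f}>0$ for all $b\in I_u$. Hence $h>0$ for every requested pair, and we can set $z=h'm/h$. By (3), (5) and (1),
$$\Lambda\langle z\rangle\le d\sum_{b,f:\,p_{b,f}>0}i_{b,f}\frac{p'_{b,f}}{p_{b,f}}\le d\Lambda.$$
Finally,
$$h'-h\le h'm\le\frac{h'm}{h+h'm}=\frac z{1+z}.$$
Jensen's inequality gives $H'-H\le d/(d+1)$. ∎

## Appendix C. Building a Network from Stages

From now on, exact descriptions are considered only for FIFO and RANDOM.

### A. Modules and stages

A *sink* is a BS that can be selected upon a miss but stores nothing. In a network with sinks, we require that each user is covered by all the sinks or by none, and that some user with a positive rate is covered by them. The *output* is $q$ times the rate at which a given sink is selected.

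A *module* is a network, possibly with sinks, in which every cache has a *private user*. This user is covered by that BS only. It requests, at equal positive rates, at least $2C+1$ contents that nobody else requests. The *source* is the module with no cache, one sink and one user. Its output is the same in all descriptions.

The exact chain of a module has a state that is reachable from every state, and hence a unique stationary distribution. Indeed, each private user can flush its cache using $C+1$ of its contents, and then insert $C$ others in a fixed order.

A *stage* is a network, possibly with sinks, in which each cache $c$ also inserts *blanks* at the times of an independent Poisson process of rate $J_c>0$. A blank occupies a slot and is never requested. A stage may have any number of contents, and (1) becomes
$$J_cT_c+\sum_fp_{c,f}=C.\tag{6}$$
One cache is the *input cache*. Its blank rate is a variable $y$, the *input*, while the other blank rates are fixed. The traffic of a stage is its total request rate plus $J_c/q$ for each non-input cache. Running a stage at *speed* $\sigma$ means multiplying all its fixed rates by $\sigma$.

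We use three stages.

- The **relay** has one cache and $s\ge1$ sinks. Its only user is covered by all of them and requests $k\le C$ contents, each at rate $\lambda$. We put $w=\lambda/(s+1)$. If the miss probability is $m$, the output is $qkwm$.
- The **pair** $P_r$ has an input cache $a$, a cache $b$ with $J_b=C$, one sink and one content. User $u_1$ is covered by $a$ and the sink, user $u_2$ by $a$ and $b$, and user $u_3$ by $b$ alone. Their rates are $2$, $2$ and $r\ge0$.
- The **empty stage** has one cache, no users and no sinks.

**Lemma C.1.** *The following hold in the timer descriptions and in the models.*

1. *The mean sojourn of $f$ in cache $b$ lies between $T_b$ and $(e^{\lambda_fT_b}-1)/\lambda_f$, where $\lambda_f=\sum_u\lambda_{u,f}$. In particular, $p_{b,f}\le e^{\lambda_fT_b}-1$.*
2. *The stationary law of $X_f$ is continuous in the timers $T_b\ge0$, where $T_b=0$ means that $b$ stores nothing.*
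3. *In a module, (1) confines each $T_b$ to a compact subinterval of $(0,\infty)$, whatever the other timers are. If the private user of $b$ requests $N$ contents at rate $x$ each, then $T_b\le C/(qx(N-C))$. The equilibria form a nonempty compact set.*

*Proof.* 1) Without refreshes the mean sojourn is $T_b$. With qLRU timers, a copy stays at least $T_b$, and at most until the first request-free period of length $T_b$ is complete. In the qLRU model, the eviction rate lies between the reciprocals of the two bounds. Little's law gives the bound on $p_{b,f}$.

2) In a timer description, attach all random choices to the requests. These include a factor $\xi$ such that a timer started at $b$ lasts $T_b\xi$, with $\xi=1$ except under RANDOM. Let $T^*$ exceed all the timers. Consider the infinite-server queue in which each request stays for $T^*\xi$. Almost surely it was empty at some past instant, and then no cache stored $f$.

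Thus $X_f(0)$ is determined by finitely many requests, through comparisons of expiry times with later request times and with $0$. For given timers, ties have probability zero. So $X_f(0)$ is almost surely locally constant in the timers, and dominated convergence applies.

For the qLRU model, take a convergent sequence of timer vectors. By 1), the caches whose timers vanish store $f$ with vanishing probability. Applying stationarity to functions of the other caches shows that every limit point of the laws is stationary for the limit chain. That chain has a unique stationary law, since the empty state is always reachable.

3) The lower bound on $T_b$ follows from 1). Each private content is stored with probability at least $qxT_b/(1+qxT_b)$, which gives the upper bound. The same estimates show that the occupancy of $b$ is below $C$ for small $T_b$ and above $C$ for large $T_b$, uniformly in the other timers. Existence follows from 2) and the Poincaré–Miranda theorem, and compactness from 2). ∎

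In particular, in each description a module with sinks has a largest output and a positive smallest output.

### B. Composition

Let $M$ be a module with $s\ge1$ sinks and let $S$ be a stage. For $n\ge2C+1$, we *compose* them into a module $M_n$ as follows.

1. Take $n$ disjoint replicas of $M$, with all rates divided by $n$. Take $s$ replicas of $S$, which share their sinks and nothing else.
2. Replace the $j$-th sink of every replica of $M$ with the input cache of the $j$-th replica of $S$.
3. Remove the blank streams. Give each new cache $c$ a private user that requests $n$ new contents. Its total rate is $n^{-1/2}$ if $c$ is an input cache, and $J_c/q$ otherwise.

**Lemma C.2.** *Let $\delta>0$ and let $n$ be large enough. The traffic of $M_n$ is within $\delta$ of $\Lambda(M)+s\Lambda(S)$. In each description, for every equilibrium of $M_n$ there are*

- *a number $y$ between the extreme outputs of $M$,*
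- *a number $\eta$ between the extreme hit rates of $M$, and*
- *$s$ equilibria of $S$ with input $y$,*

*such that the output of $M_n$ is within $\delta$ of the sum of their outputs, and the hit rate of $M_n$ is within $\delta$ of $\eta$ plus the sum of their hit rates.*

*Proof.* The claim on traffic is immediate. For the rest, it suffices to show that every sequence of equilibria with $n\to\infty$ has a subsequence along which the output and the hit rate converge to values of the stated form.

*Exact descriptions.* Call a replica of $M$ *disturbed* if one of its contents is in an input cache. At most $sC$ replicas are disturbed at any time. By uniqueness and symmetry, each is disturbed with probability at most $sC/n$.

The caches of an undisturbed replica have the transition rates of $M$ divided by $n$. Apply stationarity to functions of the states of two replicas, and multiply by $n$. Their joint law satisfies the balance equations of two independent versions of $M$, up to $O(1/n)$. These equations have a unique solution, so the joint law converges to the product of the stationary laws.

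Up to $O(1/n)$, the intensity with which the replicas insert into an input cache is the average of $n$ bounded terms. Each term is the output intensity of $M$ evaluated at the state of one replica. By the convergence just proved, this average tends in $L^2$ to the output $y$ of $M$. Likewise, the total hit rate of the replicas tends to that of $M$.

In a replica of $S$, regard every content from outside that replica as a blank. At most $C$ of the $n$ contents of a new private user are stored, so its hit rate vanishes. Hence the blank intensities converge in $L^1$ to $y$ at the input cache and to $J_c$ elsewhere. All the other transition rates are those of $S$. Passing to the limit in the finitely many balance equations, we find that every limit point of the law of this replica is an equilibrium of $S$ with input $y$.

*Timer descriptions and models.* By Lemma C.1(3), the new caches have timers $O(\sqrt n)$. In the time unit of $M$, each replica of $M$ therefore satisfies the capacity equations of $M$, except that its sinks have timers $O(n^{-1/2})$ instead of $0$. By Lemma C.1(2) and (3), its output and hit rate are within $o(1)$ of those of some equilibrium of $M$, uniformly over the replicas. Along a subsequence, their averages converge to numbers $y>0$ and $\eta$ in the required ranges.

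Consider a new cache $c$. Every content that can enter it from outside its replica of $S$ has request rate $O(1/n)$. By Lemma C.1(1), such a content has mean sojourn $(1+o(1))T_c$ and is stored there with vanishing probability. Together these contents occupy $(J_c+o(1))T_c$ slots on average, with $J_c=y$ at an input cache.

It follows that $T_c$ is bounded above and, by Lemma C.1(1), away from zero. Along a further subsequence the timers converge. By Lemma C.1(2), their limits solve (6), and the outputs and hit rates converge as well. ∎

### C. From miss flows to hit ratios

Divide the descriptions under study into *bad* and *good* ones. A module has *type* $(\beta,\gamma)$, with $\beta,\gamma>0$, if its output is at least $\beta$ at every bad equilibrium and at most $\gamma$ at every good one.

**Lemma C.3.** *Assume the following.*

*(a) There is a constant $K$ such that, for every $\gamma>0$, some module with one sink has type $(1,\gamma)$ and traffic at most $K$.*

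*(b) There are a relay $S$ with $k=C$ and $d-1$ sinks, and a number $m_0$ with $(d-1)qCwm_0>1$, such that in every description $m\ge m_0$ for $y\ge1$, and $m\to0$ as $y\to0$.*

*Then, for every $\varepsilon>0$, composing one of these modules with further stages gives a network in which $H\le1-m_0+\varepsilon$ at every bad equilibrium and $H\ge1-\varepsilon$ at every good one.*

*Proof.* Fix an integer $L$ and put $\gamma_{L+1}=1$. Choose $\gamma_L,\dots,\gamma_0>0$, in this order, so that every input $y\le\gamma_j$ gives $m\le\varepsilon/2$ and $(d-1)qCwm\le\gamma_{j+1}/2$.

Take a module of type $(1,\gamma_0)$ from (a), compose it with $S$, and multiply all rates by $d-1$. By Lemma C.2 with small $\delta$, the result has $d-1$ sinks and type $(1,\gamma_1)$. Its traffic is at most $K'=(d-1)(K+\Lambda(S)+1)$, which does not depend on $L$.

Now compose with $S$ another $L$ times. Each composition adds $d-1$ relays, so by (b) the $j$-th one turns type $(1,\gamma_j)$ into type $(1,\gamma_{j+1})$. The relay equilibria given by Lemma C.2 have $m\ge m_0$ in the bad descriptions and $m\le\varepsilon/2$ in the good ones. Finally, compose with the empty stage, so that no sink is left.

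Choose the tolerances of these $L+1$ compositions to sum to at most $1$, and let $\Lambda^*=L(d-1)\Lambda(S)$. The final traffic lies between $\Lambda^*-1$ and $\Lambda^*+K'+1$. The hit rate is at most $(1-m_0)\Lambda^*+K'+1$ at bad equilibria, and at least $(1-\varepsilon/2)\Lambda^*-1$ at good ones. Take $L$ large. ∎

### D. Circular cells

The modules we use in (a) are obtained from the source by compositions with pairs and one-sink relays. We show that the resulting networks have degree $d$ and can be drawn with discs.

Let the input caches introduced by one composition form a *group*, whose parent is the group that replaces their sinks. Let cache $b$ of each pair form a group with parent $\{a\}$. The groups form a rooted tree. Every user is covered either by one BS alone, or by one BS and the whole parent of its group. Groups have at most $d-1$ members, so the degree is $d$.

Draw one closed disc per group, starting from the root. On the boundary of each disc we mark two antipodal points. The outer point lies in no other disc. The inner point lies in the interior of the parent, if there is one, and in no other disc. To continue the drawing, centre small disjoint discs for the children on an uncovered arc of the parent's boundary, away from its marked points. Mark each child along the parent's radius.

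Now replace each disc with one translate per member of its group. Use small, distinct shifts orthogonal to the marked diameter. The marked points of a translate belong to no other translate in the group. Its outer point is therefore covered by that BS alone, and its inner point by that BS and the whole parent group. Place the users at these points.

## Appendix D. Proof of Proposition IV.2

In this appendix $q=1$.

### A. The relay

**Lemma D.1.** *As $y\to0$, the output of a relay divided by $y$ tends to $k/(C-k+1)$ in both exact descriptions. If $k<C$, it tends to $k/(C-k)$ in both timer descriptions. For each $y_0>0$, the output is bounded away from zero on $y\ge y_0$. If $k=C$, then in all four descriptions*
$$Cw\,m^2\le y(1-m)\le Cw\,m\,(m+1/C).\tag{7}$$

*Proof.* With timers, $m=1/(1+wT)$ and $yT=C-k+km$. The output is $k(1-m)/T$, and $(C-k)/y\le T\le C/y$. The claims follow, with equality on the left of (7).

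The exact descriptions have Gelenbe's product form [7]. Give an ordered cache state the weight $w^jy^{C-j}$, where $j$ is the number of its non-blank entries. Under RANDOM these weights satisfy detailed balance. Under FIFO, the predecessors of a state correspond to the item just evicted, which is a blank or one of the $k-j$ absent contents. The inflow is thus the weight times $y+(k-j)w$, which equals the outflow.

Let $N$ be the number of absent contents and $\pi$ its law, so that $m=\mathbb E N/k$. Counting states gives
$$(j+1)(C-k+j+1)\,w\,\pi(j+1)=(k-j)\,y\,\pi(j).\tag{8}$$
The output is $w\,\mathbb EN$. Its slope at zero and its lower bound follow from (8).

For $k=C$, summing (8) gives $Cw\,\mathbb E[(N/C)^2]=y(1-m)$. Also, $(j+1)\pi(j+1)=\varphi(j)\pi(j)$ for a decreasing function $\varphi$. Therefore
$$\mathbb E[N(N-1)]=\mathbb E[N\varphi(N)]\le\mathbb EN\cdot\mathbb E\varphi(N)=(\mathbb EN)^2.$$
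So $m^2\le\mathbb E[(N/C)^2]\le m^2+m/C$, which proves (7). ∎

### B. The pair

Define
$$g_r(\psi)=1-\frac{1+r\psi}{(1+r)\big(2+(1+r)\psi\big)}.$$
Its derivative has the sign of $1-r$. Thus $g_0$ is strictly increasing and $g_2$ is strictly decreasing. The function $g_1$ is constant, as the insensitivity result of [1] predicts.

**Lemma D.2.** *In the exact descriptions, the output of $P_r$ divided by $y$ tends to $g_r(\psi)/C$ as $y\to0$. Here $\psi=1-(1+1/C)^{-C}$ under FIFO and $\psi=1/2$ under RANDOM. In the timer descriptions, every limit point is $(g_r(\psi)+O(1/C))/C$, with $\psi=1-1/e$ under FIFO and $\psi=1/2$ under RANDOM. For each $y_0>0$, the output is bounded away from zero on $y\ge y_0$.*

*Proof.* In each description, the successive sojourns of the content in a cache are independent, identically distributed and independent of the requests. In the exact descriptions they are determined by the blanks, and are Erlang of order $C$ under FIFO and exponential under RANDOM.

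Let $\bar T$ be the mean sojourn at $a$. Let $Z$ be a sojourn at $b$, and $z=\mathbb EZ$. In the exact descriptions, $y\bar T=C$ and $z=1$. With timers, (6) gives
$$C-1\le y\bar T\le C,\qquad 1-1/C\le z\le1.\tag{9}$$

Call a period during which $a$ lacks the content a *gap*, and let $G$ be the mean gap length. User $u_1$ ends a gap at rate $1$. User $u_2$ does so at rate $1$ while $b$ also lacks the content. Hence $1/2\le G\le1$, and $G$ equals the probability that $u_1$ ends the gap. The sink is selected at rate $1$ during gaps, so the output is $G/(\bar T+G)$. This proves the last claim.

Put $\psi=1-\mathbb Ee^{-Z}$. Let $V$ be the probability that $u_2$ ends the gap, starting from an instant at which neither cache has the content. From that state, $b$ inserts the content at rate $1+r$, and its copy expires before the gap ends with probability $1-\psi$. Thus
$$V=\frac{1+(1+r)(1-\psi)V}{3+r},\qquad\text{that is,}\qquad V=\frac1{2+(1+r)\psi}.$$

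While $a$ stores the content, only $u_3$ can insert it at $b$. Cache $b$ then evolves independently of the sojourn at $a$. From any state, it lacks the content one time unit later with a probability that is bounded below independently of $y$. So it converges to stationarity at a uniform geometric rate.

As $y\to0$, the sojourn at $a$ diverges in probability. At the start of a gap, $b$ is therefore within $o(1)$ of that stationary regime in total variation. In this regime it lacks the content with probability $1/(1+rz)$, and holds a copy of residual lifetime $t$ with density $r\Pr(Z>t)/(1+rz)$. Since $\int_0^\infty e^{-t}\Pr(Z>t)\,dt=\psi$,
$$G=1-\frac{1+r\psi}{1+rz}\,V+o(1).$$
It remains to use (9) and the four laws of $Z$. With timers, $\psi=1-e^{-z}$ under FIFO and $\psi=z/(1+z)$ under RANDOM. ∎

### C. Separating the two miss flows

We say that a one-sink relay or a pair has *gains* $(\alpha,\alpha')$, both positive, if its output divided by $y$ behaves as follows as $y\to0$. Its lower limit exceeds $\alpha$ in the bad descriptions, and its upper limit is below $\alpha'$ in the good ones.

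**Lemma D.3.** *If $S$ has gains $(\alpha,\alpha')$, there is a constant $K_S$ with the following property. Every one-sink module of type $(\beta,\gamma)$, with $\gamma\le\beta$, can be composed with $S$ at a suitable speed to give type $(\alpha\beta,\alpha'\gamma)$. The traffic grows by at most $K_S\beta$.*

*Proof.* Choose $\alpha_+>\alpha$, $0<\alpha_-<\alpha'$ and $y_0>0$ so that, for $y\le y_0$, bad outputs are at least $\alpha_+y$ and good outputs are at most $\alpha_-y$. By Lemmas D.1 and D.2, there is $\sigma\ge1/y_0$ such that all outputs for $y\ge y_0$ are at least $\alpha_+/\sigma$.

Run $S$ at speed $\sigma\beta$. An input $y\ge\beta$ gives a bad output of at least $\alpha_+\beta$, whether or not $y\le\sigma\beta y_0$. An input $y\le\gamma\le\sigma\beta y_0$ gives a good output of at most $\alpha_-\gamma$. Apply Lemma C.2 with a sufficiently small $\delta\le\beta$. ∎

We now verify assumption (a) of Lemma C.3. Take $r=0$ if the FIFO descriptions are to be the bad ones, and $r=2$ if the RANDOM descriptions are.

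A *block* consists of $P_r$, with gains $(\alpha_0,\alpha_0')$, followed by $t$ one-sink relays with gains $(\alpha_1,\alpha_1')$, where $\alpha_1\le\alpha_1'$. We need
$$A:=\alpha_0\alpha_1^t\ge2,\qquad\rho:=\frac{\alpha_0'}{\alpha_0}\Big(\frac{\alpha_1'}{\alpha_1}\Big)^t<1.\tag{10}$$

*Exact descriptions only, $C\ge2$.* Since $(1+1/C)^C>2$, Lemma D.2 provides gains with $\alpha_0'<\alpha_0$. A relay with $k=C$ has slope $C$ under both policies. Choose $t$ with $\alpha_0C^t>2$, and then $\alpha_1<C<\alpha_1'$ sufficiently close to $C$.

*All four descriptions, large $C$.* Since $1-1/e>1/2$, Lemma D.2 provides gains $\alpha_0=c/C$ and $\alpha_0'=c'/C$, with absolute constants $c>c'>0$. Take $t=3$ and $k=C-\lceil\sqrt C\rceil$. By Lemma D.1 we can use $\alpha_1=k/(C-k+2)$ and $\alpha_1'=k/(C-k-1)$. As $C\to\infty$, we have $A\to\infty$ and $\rho\to c'/c<1$. So (10) holds when $C$ exceeds an absolute constant.

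Start from the source with output $1$, which has type $(1,1)$, and apply Lemma D.3 to the stages of $j$ successive blocks. By (10), the condition $\gamma\le\beta$ holds throughout. We obtain type $(A^j,\rho^jA^j)$, with traffic at most
$$1+K_0(1+A+\dots+A^{j-1})\le(1+K_0)A^j,$$
where $K_0$ does not depend on $j$. Dividing all rates by $A^j$ gives type $(1,\rho^j)$ with traffic at most $1+K_0$. This is (a).

### D. End of the proof

Fix $0<m_0<1-(1+1/C)/d$. Take a relay with $k=C$, with $d-1$ sinks, and with
$$Cw=\frac{1-m_0}{m_0(m_0+1/C)}.$$
By (7), an input $y\ge1$ gives $m\ge m_0$, and $m\to0$ as $y\to0$. Moreover,
$$(d-1)Cwm_0=\frac{(d-1)(1-m_0)}{m_0+1/C}>1.$$
So assumption (b) holds. Apply Lemma C.3 with $m_0$ close to its upper bound. ∎

## Appendix E. Proof of Proposition V.1

The model is now the bad description, and the timer description is the good one.

### A. The pair

Consider $P_1$. By (6), $(C-1)/y\le T_a\le C/y$ and $1/2\le T_b\le1$. Let $\Phi$ be the stationary rate of evictions of the content from $a$. While $a$ lacks the content, it inserts it at a rate between $q$ and $2q$, and the output intensity is $q$. So the output lies between $\Phi/2$ and $\Phi$.

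Let $\ell$ be the refresh rate at $a$ when both caches store the content. It is $2$ under the lazy rule and $3$ under the blind rule.

*The model.* Let $y$ be small enough that $T_a\ge2/q$. Since $\Phi\le1/T_a$, cache $a$ stores the content with probability at least $1/2$. The chain moves from $\{a\}$ to $\{a,b\}$ at rate $q$, and leaves $\{a,b\}$ at rate at most $1/T_a+1/T_b\le3$. Hence $\{a,b\}$ has probability at least $q/8$, and
$$\Phi\ge\frac q8\cdot\frac{\ell}{e^{\ell T_a}-1}\ge\frac q4\,e^{-\ell C/y}.\tag{11}$$

*The timer description.* Under the blind rule, mark each request of $u_2$ in advance with the BS that would serve it if both had the content. Call a request *sure* if it comes from $u_1$ or, under the blind rule, is marked $a$. Sure requests have rate $\ell$ and always refresh a copy present at $a$. The other requests are independent of them and have total rate at most $3$, of which at least $1$ is due to $u_2$.

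An eviction from $a$ requires a request of $u_1$ or $u_2$, followed by a period of length $T_a$ without a refresh. This period contains $\lfloor T_a/2\rfloor$ disjoint windows of length $2$. Independently, with probability at least $e^{-6}$, a window contains exactly one non-sure request, which comes from $u_2$ and falls in its second half. If the period has no sure request, this request finds no copy at $b$, because $T_b\le1$. It therefore refreshes the copy at $a$. It follows that
$$\Phi\le4\exp\big(-\ell T_a-e^{-6}\lfloor T_a/2\rfloor\big),\qquad T_a\ge(C-1)/y.\tag{12}$$

If $C-1>6e^6$, the ratio of (12) to (11) vanishes as $y\to0$. Composing a source of small output with $P_1$ thus gives a module of type $(\beta,\gamma)$, with $\gamma/\beta$ as small as we wish.

### B. The relays

In a relay, the two descriptions and the two update rules agree. With $x=\lambda T$,
$$m=\Big[1+\frac q{s+1}(e^x-1)\Big]^{-1},\qquad y=\frac{\lambda(C-k+km)}x.$$
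As $x$ increases from $0$ to $\infty$, the input $y$ decreases from $\infty$ to $0$. So $m$ and the output increase with $y$, and vanish as $y\to0$. Also,
$$\frac{\text{output}}y=\frac{qx}{s+1}\cdot\frac{km}{C-k+km}.\tag{13}$$

*Assumption (a).* Take $s=1$ and $k=C-1$, and choose $\lambda$ so that $y=1$ corresponds to $x=6/q$. For $C$ large enough, depending on $q$, the ratio (13) exceeds $2$ at $y=1$. It tends to $0$ as $y\to0$, so it is at most $1/2$ on some interval $y\le y_0$.

Start from a module of type $(\beta,\gamma)$ with $\gamma\le y_0\beta$, and compose it with this relay at speed $\beta$. By Lemma C.2 we obtain type $(2\beta,\gamma)$, and the traffic grows by at most a constant times $\beta$. After $j$ such steps the type is $(2^j\beta,\gamma)$ and the traffic is $O(2^j)$. Dividing all rates by $2^j\beta$ gives (a).

*Assumption (b).* Take $s=d-1$ and $k=C$. Fix $x_0>d/(q(d-1))$, and choose $\lambda$ so that $y=1$ corresponds to $x_0$. Let $m_0$ be the miss probability at that input. By (13),
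$$qCwm_0=\frac{qx_0}d>\frac1{d-1},$$
so (b) holds. As $x_0$ decreases to $d/(q(d-1))$, the value $m_0$ tends to $E_q(d)$. Lemma C.3 completes the proof. ∎
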